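# Tight Bounds on the Number of Searches in the Divide-and-Conquer Hungarian Algorithm for Euclidean Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gattani, Raghvendra and Shirzadian compute an exact Euclidean bipartite matching by running Hungarian searches inside the cells of a randomly shifted quadtree. For two samples of size $n$ from one planar distribution, they bound the expected number of searches in a cell by $\tilde O(n^{3/4})$, measure about $n^{0.55}$, and ask for a tighter analysis.

We give matching lower and upper bounds for Euclidean (first-power) costs. On *every* input in the unit square, the expected number of searches at the root lies between $0.52$ and $4$ times the cost of the optimal matching. A similar lower bound holds for every translation-invariant random partition into cells of bounded diameter, whatever their shape. For uniform samples in the square, the root runs $(c+o(1))\sqrt{n\ln n}$ searches in expectation, where $c\approx1.36$. If each search is charged the number of points in its cell, the expected total work on these samples is $\Theta(n^{3/2}\sqrt{\log n})$. With high probability, no hierarchy of convex cells with bounded branching improves this order, even if it is chosen after seeing the samples.

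## 1 Introduction

Let $A$ and $B$ be disjoint sets of $n$ points each in $[0,1]^d$, where $d\ge2$ is fixed. The cost of a matching $M\subseteq A\times B$ is $w(M)=\sum_{(a,b)\in M}\|a-b\|$, and $w^*$ denotes the least cost of a perfect matching. When $A$ and $B$ are samples from distributions $\mu$ and $\nu$, the ratio $w^*/n$ is the usual estimate of the Wasserstein distance $W_1(\mu,\nu)$. Throughout, sample points are mutually independent.

Gattani, Raghvendra and Shirzadian [8] compute $w^*$ exactly by a method that we call the *GRS algorithm*. In each cell of a randomly shifted quadtree, it solves a relaxed problem in which a point of $B$ may stay *free* by paying its distance to the cell boundary. It then merges the solutions of sibling cells by Hungarian searches.

Let $k_\square$ be the number of searches at a cell $\square$ containing $n_\square$ points, and let $k^*$ be the number at the root. Define the *work* as
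$$T=\sum_\square n_\square k_\square .$$
A search, as described in [8], takes $\Omega(n_\square)$ time, and in the plane it can be implemented in $\tilde O(n_\square)$ time. We determine how small $k^*$ and $T$ can be.

**Related Work.** For two samples from one distribution, [8] bounds the expected number of searches per cell by $\tilde O(n^{1-1/(2d)})$. In the plane this gives time $\tilde O(n^{7/4}\log\Delta)$, where $\Delta$ is the spread. Their experiments suggest about $n^{0.55}$ searches, and tightening the bound is their first open problem. Raghvendra, Shirzadian and Sowle [10] extend the exponent $7/4$ to higher powers of the distance and to randomly colored points, using cuts chosen from the data. We know of no earlier lower bound beyond the $\Omega(\sqrt n)$ that follows from the imbalance between $A$ and $B$ in a cell.

Matching to the boundary is also a standard tool for studying the *cost* of random matchings [2, 4]. For a one-sided version close to ours, Huesmann and Wachtel [9, Lemma 3.4] bound the mass that uses the boundary. For Euclidean costs, their bound has essentially the exponent of [8].

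For uniform samples in the square, Ajtai, Komlós and Tusnády [1] proved $\mathbb E[w^*]=\Theta(\sqrt{n\log n})$. Armegioiu, Goldman, Grotto and Trevisan [3, Theorem 1.1] recently proved that the optimal cost $w^*_{\mathbb T}$ on the flat unit torus satisfies
$$\mathbb E[w^*_{\mathbb T}]=(\beta+o(1))\sqrt{n\ln n},\qquad \beta=\kappa_1/\sqrt{2\pi}. \tag{1}$$
Their numerical value $\kappa_1\approx0.8523$ gives $\beta\approx0.34$.

**Our Results.** The first theorem makes no assumption on how the points are generated.

**Theorem 1.1.** *For every input in $[0,1]^d$, with expectation over the shift of the quadtree,*
$$\frac{w^*}{\sqrt d+1/d}\;\le\;\mathbb E[k^*]\;\le\;2d\,w^*.$$
*In particular, $\mathbb E[T]=\Omega(n\,w^*)$ on every input.*

The same holds at every scale, and changing the shape of the cells gains at most a constant factor. Let $w^*_\ell$ be the least cost of a perfect matching under the truncated distance $\min\{\|a-b\|,\ell\}$. A *partition* is given by a closed set $\Gamma\subset\mathbb R^d$ of measure zero, and its cells are the components of the complement. Let $F_\Gamma$ be the total number of free points when the relaxed problem is solved in every cell.

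**Theorem 1.2.** *Fix any input and any $\ell>0$.*

*(i) If $\Gamma$ is a uniformly shifted grid of side $\ell$, then $\frac{2d}{2d+1}\cdot\frac{w^*_\ell}{\ell}\le\mathbb E[F_\Gamma]\le2d\cdot\frac{w^*_\ell}{\ell}$.*

*(ii) If $\Gamma$ is any random partition with a translation-invariant law and cells of diameter at most $\ell$, then $\mathbb E[F_\Gamma]\ge\frac{w^*_\ell}{2\ell}$.*

On random inputs we obtain the order of the work and the leading constant at the root. Put $r(n)=\sqrt{n\ln(n+1)}$ for $d=2$, and $r(n)=n^{1-1/d}$ for $d\ge3$.

**Theorem 1.3.** *Let $A$ and $B$ be samples from fixed distributions $\mu$ and $\nu$ on $[0,1]^d$ with bounded densities.*

*(i) $\mathbb E[T]=\Theta(n\,\mathbb E[w^*])$.*

*(ii) If $\mu=\nu$ and the density is bounded away from zero on some ball, then $\mathbb E[T]=\Theta(n\,r(n))$ and $\mathbb E[k^*]=(2d-o(1))\,\mathbb E[w^*]$.*

*(iii) If $\mu=\nu$ is uniform on the unit square, then $\mathbb E[k^*]=(4\beta+o(1))\sqrt{n\ln n}$.*

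Part (ii) covers the uniform and truncated Gaussian distributions tested in [8]. For them it lowers the exponent $7/4$ to $3/2$ and shows that even $O(n^{3/2})$ work is unattainable.

Part (iii) offers an explanation of the measured exponent. On a log-log plot, $\sqrt{n\ln n}$ has slope $\frac12+\frac1{2\ln n}$, which rounds to $0.55$ for $10^4\le n\le5\cdot10^4$. Since the theorem is asymptotic, this agreement is only suggestive.

One might hope to do better by inspecting the points before cutting. The last theorem rules this out for convex cells. Write $F(C)$ for the number of free points in a cell $C$.

**Theorem 1.4.** *Let $A$ and $B$ be uniform samples in the unit square. Fix $\eta>0$ and an integer $q\ge2$. With probability $1-O(1/n)$, all of the following hold, with constants depending on $\eta$ and $q$.*

*(i) Take any line that divides the square into two parts of area at least $\eta$, and let $\lambda$ be its length inside the square. Each of its two open half-planes $H$ has $F(H)\ge(\beta\lambda-\eta)\sqrt{n\ln n}$.*

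*(ii) Every open convex set $C$ with $\eta\le\operatorname{area}(C\cap[0,1]^2)\le1/2$ has $F(C)=\Omega(\sqrt{n\log n})$.*

*(iii) On every hierarchy of convex cells with at most $q$ children per cell, the GRS algorithm has $T=\Omega(n^{3/2}\sqrt{\log n})$.*

All of these lower bounds concern the divide-and-conquer framework of [8]. They are not lower bounds for the matching problem itself.

**Our Approach.** The analysis in [8] counts free points near the boundary and far from it separately. We instead treat their number as a derivative. When a wall of a cell moves outward, the optimal relaxed cost grows at a rate equal to the number of free points paying to reach that wall. Averaging over the position of the wall therefore turns a count into a cost.

To compare different cells, we use that the relaxed cost is supermodular in the cell. This is an instance of a general principle of lattice optimization due to Topkis [12]. Together with translation invariance, it makes the expected cost convex in the width of a cell, in the way that strong subadditivity is used for entropy [11]. For data-dependent cuts, supermodularity lets us replace the cell by a thin window along its boundary. There the derivative is concentrated enough for a union bound over all convex curves.

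## 2 Preliminaries

The lemmas of this section are proved in the Appendix.

**The GRS Algorithm.** For an open set $C\subsetneq\mathbb R^d$, let $\mathrm d_C(x)$ be the distance from $x$ to the complement of $C$. A *$C$-MCM* [8] is a matching between $A\cap C$ and $B\cap C$ that minimizes its cost plus the sum of $\mathrm d_C(b)$ over the unmatched points $b\in B\cap C$. These are its *free points*, and $F(C)$ is their number. When there are several $C$-MCMs, our bounds hold for whichever one is chosen.

The root of the quadtree is $\xi+(-\Lambda,\Lambda)^d$, with $\xi$ uniform in $[0,1]^d$. We take $\Lambda$ to be the least power of two exceeding $1+\sqrt d$, so that $\Lambda=4$ in the plane, as in [8]. Cells are split until they contain at most one point. We use three properties of the algorithm [8, Sections 2 and 3].

- At each cell $\square$, it starts from the union of the children's matchings and ends with a $\square$-MCM. At the root, this is a perfect matching.
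- The number $k_\square$ is at most the number of free points in the children of $\square$.
- Each search is followed by one augmentation, which matches at most one previously free point of $B$.

These properties do not depend on the cells being cubes. By a *hierarchy* we mean a finite tree of open cells in which the children of a cell partition it up to their boundaries. No input point lies on a boundary, and each leaf has at most one point. The root contains the unit cube with a margin greater than $\sqrt d$.

Every free point of a cell must be matched by its own search at some proper ancestor. Hence
$$k^*=\sum_{C\text{ child of the root}}F(C),\qquad T\ge n_C\,F(C)\ \text{ for every cell }C. \tag{2}$$

**Penalties.** A *penalty* is a 1-Lipschitz function $c:\mathbb R^d\to[0,\infty)$. Let $V(c)$ be the minimum of $w(M)+\sum_{b\in S}c(b)$ over all matchings $M$, where $S$ is the set of points of $B$ left unmatched by $M$. We call $S$ *$c$-optimal* if it comes from a minimizer. These definitions also make sense when $|A|\ne|B|$.

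The function $V$ is monotone. Reusing a minimizer shows that, for every $c$-optimal $S$ and every penalty $c'$,
$$V(c')\le V(c)+\sum_{b\in S}\big(c'(b)-c(b)\big). \tag{3}$$
When $|A|=|B|$, we have $V(c)\le w^*$. A constant penalty $\delta$ then gives $V(\delta)=w^*_\delta$, as one sees by dropping the edges longer than $\delta$, or conversely by completing a matching arbitrarily. Thus (3) gives
$$w^*_\delta\le V(c)+\delta|S|. \tag{4}$$

Write $V(C)=V(\mathrm d_C)$. Suppose $C$ is a union of disjoint open sets $C_j$. An edge $(a,b)$ whose endpoints do not lie in a common $C_j$ has length at least $\mathrm d_C(b)$, so it can be dropped. Consequently $V(C)=\sum_jV(C_j)$, and $V(C_j)$ depends only on the points in $C_j$. Moreover, the free points of the $C_j$-MCMs together with $B\setminus C$ form a $\mathrm d_C$-optimal set.

We write $\vee$ and $\wedge$ for pointwise maximum and minimum.

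**Lemma 2.1.** *For all penalties $c$ and $m$,*
$$V(c\vee m)+V(c\wedge m)\ge V(c)+V(m).$$
*Hence $V(C\cup C')+V(C\cap C')\ge V(C)+V(C')$ for bounded open sets $C,C'$. For every $c$-optimal $S$,*
$$V(m)-V(m\wedge c)\le\sum_{b\in S}\big(m(b)-c(b)\big)^+, \tag{5}$$
$$V(m\vee c)-V(m)\ge\sum_{b\in S}\big(c(b)-m(b)\big)^+. \tag{6}$$

**Lemma 2.2.** *Deleting an input point $x$ changes $V(c)$ by at most $c(x)$. If $c\le c'\le c+\varepsilon$ are penalties, the deletion changes $V(c')-V(c)$ by at most $\varepsilon$.*

**Random Samples.** We use two known facts. For two samples from any one distribution on $[0,1]^d$, we have $\mathbb E[w^*]=O(r(n))$, with a constant depending only on $d$ (see [5]). For the uniform distribution, $\mathbb E[w^*]=\Omega(r(n))$. The latter is [1] when $d=2$, and follows from nearest-neighbor distances when $d\ge3$.

**Lemma 2.3.** *Let $A$ and $B$ be samples from one distribution $\mu$ on $[0,1]^d$.*

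*(i) If a penalty $c$ is at most $1$ on the cube and $\mu(\{c>0\})\le\alpha$, then $\mathbb E[V(c)]=O(\sqrt\alpha\,r(n))$.*

*(ii) For fixed $\delta>0$, $\mathbb E[w^*]\le\mathbb E[w^*_\delta]+O(\sqrt n)$, with a constant depending on $\delta$ and $d$.*

*(iii) If $\mu$ has a density bounded away from zero on some ball, then $\mathbb E[w^*]=\Theta(r(n))$.*

## 3 Bounds for Every Input

### 3.1 Proof of Theorem 1.1

The children of the root are separated by the hyperplanes $x_i=\xi_i$. On the unit cube, the distance from a point to the boundary of its child is $c_\xi(x)=\min_i|x_i-\xi_i|$.

Fix $i$ and the coordinates $\xi_j$ for $j\ne i$. Put $h(x)=\min_{j\ne i}|x_j-\xi_j|$ and
$$L_i(t)=V\big(h\wedge(t-x_i)^+\big),\qquad R_i(t)=V\big(h\wedge(x_i-t)^+\big).$$
When $\xi_i=t$, these are the total costs of the children on the two sides of the $i$th hyperplane. Thus
$$V(c_\xi)=L_i(\xi_i)+R_i(\xi_i). \tag{7}$$
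The function $L_i$ is nondecreasing, $R_i$ is nonincreasing, and $L_i(0)=R_i(1)=0$.

**Lemma 3.1.** *For every input, $\mathbb E[k^*]=\sum_{i=1}^d\mathbb E\big[L_i(1)+R_i(0)\big]$.*

*Proof.* Let $p_t=h\wedge(t-x_i)^+$. The functions $t\mapsto p_t(b)$, for $b\in B$, are continuous and piecewise linear with finitely many pieces, and so is $L_i$. Take a value $t$ at which all of them are differentiable, and let $S$ be $p_t$-optimal. By (3), the function
$$u\mapsto L_i(t)+\sum_{b\in S}\big(p_u(b)-p_t(b)\big)-L_i(u)$$
is nonnegative. It vanishes at $u=t$, so its derivative there is zero. Therefore
$$L_i'(t)=\big|\{b\in S:0<t-b_i<h(b)\}\big|.$$
This counts the free points that lie below the $i$th hyperplane and are closer to it than to the others. Its average over $t\in[0,1]$ is $L_i(1)$. In the same way, the corresponding count above the hyperplane has average $R_i(0)$.

Almost surely, each point of $B$ lies on no hyperplane and has a unique nearest one. By (2), the $2d$ counts then add up to $k^*$. $\square$

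Each of $L_i(1)$ and $R_i(0)$ is at most $w^*$, which proves the upper bound.

For the lower bound, (7) and monotonicity give $V(c_\xi)\le L_i(1)+R_i(0)$ for every $i$. Hence $d\,\mathbb E[V(c_\xi)]\le\mathbb E[k^*]$. Since $w^*=w^*_{\sqrt d}$, inequality (4) gives
$$w^*\le\mathbb E[V(c_\xi)]+\sqrt d\,\mathbb E[k^*]\le\big(1/d+\sqrt d\big)\,\mathbb E[k^*].$$
Finally, $T\ge2n\,k^*$. This proves Theorem 1.1.

### 3.2 Proof of Theorem 1.2

Let $c_\Gamma$ be the distance to $\Gamma$. By translation invariance, almost surely no input point lies on $\Gamma$. The free points of the cells then form a $c_\Gamma$-optimal set $S$ of size $F_\Gamma$. We first slide $\Gamma$ until it has swept over every point.

**Lemma 3.2.** *Let $\Gamma$ have a translation-invariant law, and let $e$ be a unit vector. Suppose every closed segment of length $\ell$ parallel to $e$ meets $\Gamma$. For every integer $N\ge1$, with $\varepsilon=\ell/N$,*
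$$\mathbb E[V(c_\Gamma)]\le n\varepsilon+\ell\;\mathbb E\sum_{b\in S}\frac{\big(c_\Gamma(b+\varepsilon e)-c_\Gamma(b)\big)^+}{\varepsilon}.$$

*Proof.* Let $\phi(\Gamma)$ be the minimum of $\sum_{b\in S'}(c_\Gamma(b+\varepsilon e)-c_\Gamma(b))^+$ over all $c_\Gamma$-optimal sets $S'$. Put $c_j=c_{\Gamma+j\varepsilon e}$ and $m_j=c_0\wedge\dots\wedge c_j$. Since $m_{j-1}(x)\le c_{j-1}(x)=c_j(x+\varepsilon e)$, inequality (5) gives
$$V(m_{j-1})-V(m_j)\le\phi(\Gamma+j\varepsilon e).$$
For every $x$, the segment from $x$ to $x-\ell e$ meets $\Gamma$. So $m_N\le\varepsilon$ and $V(m_N)\le n\varepsilon$. Sum over $j=1,\dots,N$ and take expectations. Each term on the right has mean $\mathbb E[\phi(\Gamma)]$. $\square$

**General partitions.** Each summand in Lemma 3.2 is at most $1$. Letting $N\to\infty$ gives $\mathbb E[V(c_\Gamma)]\le\ell\,\mathbb E[F_\Gamma]$. By (4), $w^*_\ell\le2\ell\,\mathbb E[F_\Gamma]$, which is (ii).

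**Lower bound for the grid.** For each of the $2d$ signed coordinate directions $e$, let $F_e$ count the points $b\in S$ with $\nabla c_\Gamma(b)=e$. Almost surely $F_\Gamma=\sum_eF_e$, and the sum in Lemma 3.2 converges to $F_e$. Bounded convergence gives $\mathbb E[V(c_\Gamma)]\le\ell\,\mathbb E[F_e]$. Summing over $e$ and applying (4),
$$w^*_\ell\le\Big(\frac\ell{2d}+\ell\Big)\mathbb E[F_\Gamma].$$

**Upper bound for the grid.** Fix $e$ and condition on the shift in the directions orthogonal to $e$. This divides space into open columns parallel to $e$. In a column $K$, consider the sliding cube
$$Q_t=\{x\in K:t-\ell<\langle x,e\rangle<t\},\qquad c_t=\mathrm d_{Q_t}.$$
Let $S_t$ be the set of free points of a $Q_t$-MCM. Let $P_K(t)$ count those whose unique nearest facet is the front facet $\langle x,e\rangle=t$, and choose the MCM to maximize this count.

Take $t_j=u+j\varepsilon$ for $j\in\mathbb Z$, and put $m_j=\max_{i\le j}c_{t_i}$. For each $x$, the function $t\mapsto c_t(x)$ is first nondecreasing and then nonincreasing. Hence $(c_{t_j}-m_{j-1})^+=(c_{t_j}-c_{t_{j-1}})^+$. Also $m_j\le\mathrm d_K\wedge\ell$. Summing (6) over $j$ and averaging over $u\in[0,\varepsilon]$ gives
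$$\int_{\mathbb R}\sum_{b\in S_t}\frac{(c_t(b)-c_{t-\varepsilon}(b))^+}{\varepsilon}\,dt\le V(\mathrm d_K\wedge\ell).$$
Letting $\varepsilon\to0$, Fatou's lemma gives $\int P_K(t)\,dt\le V(\mathrm d_K\wedge\ell)$.

The penalties $\mathrm d_K\wedge\ell$ are positive on disjoint sets, so Lemma 2.1 gives $\sum_KV(\mathrm d_K\wedge\ell)\le V(\ell)=w^*_\ell$. The shift along $e$ is uniform modulo $\ell$. The conditional mean of $F_{-e}$ is therefore at most
$$\frac1\ell\sum_K\int P_K(t)\,dt\le\frac{w^*_\ell}{\ell}.$$
Summing over $e$ completes the proof of Theorem 1.2.

## 4 Bounds for Random Inputs

Expectations now also range over the samples. Write $\gamma_n=\mathbb E[w^*]$.

### 4.1 Proof of Theorem 1.3

**Total work.** Theorem 1.1 gives $\mathbb E[T]=\Omega(n\gamma_n)$. For the upper bound, group the cells by the side $\ell$ of their children, and put $\ell_0=(\ln n/n)^{1/d}$.

There are $O(1)$ levels with $\ell\ge2$. At each of them, the children have the same points and the same boundary distances as the children of the root. By Section 3.1, these levels contribute $O(n\gamma_n)$.

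Next consider $\ell_0\le\ell\le1$. Apply a Chernoff bound to a fixed grid of side $\ell_0$. It shows that, with probability at least $1-n^{-3}$, every cube of side $2\ell\ge2\ell_0$ contains $O(n\ell^d)$ points. This event does not involve the shift. On it, Theorem 1.2(i) bounds the work at level $\ell$, averaged over the shift, by $O(n\ell^{d-1}w^*)$. These bounds sum to $O(nw^*)$. Off the event, these levels have total work $O(n^2\log n)$, whose contribution to the mean is negligible.

Finally consider $\ell<\ell_0$. A cell that is split has $n_\square\ge2$, so $n_\square k_\square\le2n_\square(n_\square-1)$. The expected number of pairs of points sharing a cell is $O(n^2\ell^d)$. These levels therefore contribute $O(n\log n)$.

Since the densities are bounded, each point of $B$ is at expected distance $\Omega(n^{-1/d})$ from $A$. So $\gamma_n=\Omega(\sqrt n)$, and (i) follows. Under the hypothesis of (ii), Lemma 2.3(iii) then gives $\mathbb E[T]=\Theta(n\,r(n))$.

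**The constant at the root.** Under the same hypothesis, $\gamma_n/\sqrt n\to\infty$. By Lemma 2.3(ii),
$$\mathbb E[w^*_\delta]=(1-o(1))\gamma_n\quad\text{for every fixed }\delta>0. \tag{8}$$
Fix $i$ and a small $\tau>0$, and put $\delta=\tau^2$. On the event $\xi_i>1-\tau$, (4) and (7) give
$$w^*_\delta\le L_i(1)+R_i(1-\tau)+\delta k^*.$$
Take expectations conditional on this event. Only $k^*$ depends on $\xi_i$, and its conditional mean is at most $2d\gamma_n/\tau$ by Theorem 1.1. Lemma 2.3(i) gives $\mathbb E[R_i(1-\tau)]=O(\sqrt\tau\,\gamma_n)$. Hence
$$\mathbb E[L_i(1)]\ge\big(1-O(\sqrt\tau)-o(1)\big)\gamma_n.$$
As $\tau$ is arbitrary, $\mathbb E[L_i(1)]=(1-o(1))\gamma_n$. The same argument applies to $R_i(0)$, and Lemma 3.1 proves (ii).

**The uniform distribution.** The next lemma is proved in Appendix A.2. A counterpart of part (i) for squared distances appears in [2].

**Lemma 4.1.** *Let $A$ and $B$ be uniform samples in the unit square.*

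*(i) Uniformly over open rectangles $Q\subseteq[0,1]^2$ of any orientation, $\mathbb E[V(Q)]\ge(\operatorname{area}(Q)-o(1))\gamma_n$.*

*(ii) Uniformly over open squares $Q\subseteq[0,1]^2$ of area $\alpha\ge n^{-3/4}$, $\mathbb E[V(Q)]=\Omega(\alpha\sqrt{n\ln n})$.*

Take an optimal matching on the torus and drop each edge that crosses the boundary of the square. Such an edge is at least as long as the distance from its endpoint in $B$ to that boundary. Hence $V((0,1)^2)\le w^*_{\mathbb T}\le w^*$. Lemma 4.1(i) and (1) now give
$$\gamma_n=(\beta+o(1))\sqrt{n\ln n}. \tag{9}$$
Together with (ii), this proves (iii).

### 4.2 Proof of Theorem 1.4

**Windows.** Put $\varepsilon=n^{-1/2}$, and let $s\ge2\varepsilon$ be a multiple of $\varepsilon$. A *window* of thickness $s$ consists of orthonormal coordinates $(x,z)$, an open interval $I$ and a continuous function $g:I\to\mathbb R$. It defines the sets
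$$U(u,v)=\{(x,z):z\in I,\ g(z)+u<x<g(z)+v\},$$
and we require $U(-s,\varepsilon)\subseteq[0,1]^2$. For $0<\theta\le1$, the window *$\theta$-fits* an open set $C$ if
$$U(-s,-\theta\varepsilon)\subseteq C\qquad\text{and}\qquad C\cap U(-s,\varepsilon)\subseteq U(-s,0).$$
One window controls all the cells that it fits, as we prove in Appendix A.3.

**Lemma 4.2.** *Fix a window, $\theta\in(0,1]$ and $t>0$. For uniform samples, except with probability at most $\exp\!\big(-\frac{t^2}{12ns+2t}\big)+e^{-\sqrt n}$, every open set $C$ that the window $\theta$-fits satisfies*
$$F(C)\ge\frac1{1+\theta}\left(\frac{\mathbb E[V(U(-s,0))]}{s}-t\right)-9\sqrt n.$$

**Lines.** Fix a small $\tau>0$ and then a small $s_0>0$, and take $s\in[s_0,2s_0]$. Consider the windows with origin $(0,0)$ and constant $g$ for which the angle of the $x$-axis, the value of $g$ and the endpoints of $I$ are all multiples of $1/n$. There are $O(n^4)$ of them. Apply Lemma 4.2 with $\theta=\tau$ and $t=\tau\gamma_n$. If $s_0$ is small enough, each failure probability is $O(n^{-5})$. So the conclusion holds for all of these windows with probability $1-O(1/n)$.

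Take a line as in (i), with half-plane $H$. If $\lambda\le21s/\eta$, the claim is trivial for small $s_0$, so assume otherwise. On each side of the line, the square contains a point at distance at least $\eta/2$ from it. The two triangles spanned by these points and the chord lie in the square. They cover every point within $3s$ of the line whose projection lies on the chord at distance at least $9s/\eta$ from both ends.

Choose an $x$-axis within angle $1/n$ of the outer normal of $H$. Along the chord, $x$ varies by at most $2/n$. Let $g$ be the least multiple of $1/n$ that is at least the maximum of $x$ on the chord. Let $I$ be the projection of the chord, shortened by $10s/\eta+O(1/n)$ at each end.

For large $n$, this window lies in the square and has $|I|\ge\lambda-21s/\eta$. It $\tau$-fits $H$, because $3/n\le\tau\varepsilon$. Lemmas 4.1(i) and 4.2 give
$$F(H)\ge\frac{\lambda-21s/\eta-\tau-o(1)}{1+\tau}\,\gamma_n-9\sqrt n.$$
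By (9), this proves (i) when $\tau$ and $s_0$ are small enough.

**Convex sets.** Let $C$ be as in (ii). The inradius of a planar convex body is at least its area divided by its perimeter, so $C\cap[0,1]^2$ contains an open disc of radius $\eta/4$. Also, $C$ misses one of the four corner squares of side $1/8$. Otherwise it would contain $(1/8,7/8)^2$, whose area exceeds $1/2$.

Put $\rho=\frac12\min\{\eta/4,1/16\}$ and fix a finite $\rho$-net of the square. There are net points $o$ and $o'$ whose open discs of radius $\rho$ lie in the square, the first inside $C$ and the second disjoint from $C$. Use coordinates with $o=(0,0)$ and $o'=(x',0)$, where $x'>0$. There are $O(1)$ such coordinate systems.

For $|z|\le\rho/2$, let $g_C(z)=\sup\{x:(x,z)\in C\}$. This function is concave and takes values in $[\rho/2,x'-\rho/2]$. It is therefore $O(1/\rho)$-Lipschitz on $I=(-\rho/4,\rho/4)$.

By Bronshtein's theorem [6], the concave functions on a bounded interval with given bounds on their values and Lipschitz constant have an $\varepsilon/2$-net of size $\exp(O(\varepsilon^{-1/2}))$ in the supremum norm. Take the net within this class and raise its members by $\varepsilon/2$. We obtain a fixed family of $\exp(O(n^{1/4}))$ functions, one of which satisfies $g_C\le g\le g_C+\varepsilon$.

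Set $s=\varepsilon\lceil n^{1/6}\rceil=\Theta(n^{-1/3})$. For large $n$, the window defined by this $g$ lies in the convex hull of the two discs, and it 1-fits $C$. Since $g$ has a bounded Lipschitz constant, $U(-s,0)$ contains $\Omega(1/s)$ disjoint squares of side $\Omega(s)$. Lemma 4.1(ii) gives a constant $c_1>0$, depending only on $\eta$, such that
$$\mathbb E[V(U(-s,0))]/s\ge c_1\sqrt{n\ln n}.$$
Apply Lemma 4.2 with $\theta=1$ and $t=\frac12c_1\sqrt{n\ln n}$. The failure probability is $\exp(-\Omega(n^{1/3}))$ per window. A union bound over the $\exp(O(n^{1/4}))$ windows proves (ii).

**Hierarchies.** Apply (ii) with $\eta=1/(2q)$. Except with exponentially small probability, each net disc inside the square holds $\Omega(n)$ input points. Then so does every convex cell that covers area at least $\eta$ of the square. In particular, no such cell is a leaf.

Start at the root and repeatedly pass to the child that covers the most area of the square. Stop when this area is at most $1/2$. The resulting cell $C$ covers area at least $1/(2q)$. By (2),
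$$T\ge n_C\,F(C)=\Omega\big(n^{3/2}\sqrt{\log n}\big).$$
This completes the proof of Theorem 1.4.

## 5 Conclusion

For Euclidean costs, the expected number of searches at the root of the GRS algorithm is proportional to the optimal cost on every input. On uniform planar samples its work has order $n^{3/2}\sqrt{\log n}$, and no convex hierarchy with bounded branching improves this order. We leave three questions open.

- For costs $\|a-b\|^p$ with $p>1$, the derivative in Lemma 3.1 weights each free point by a power of its distance to the wall. Is the unweighted count still of order $\sqrt{n\log n}$ for uniform planar samples?
- The proof of Theorem 1.4 uses that convex curves have small nets. Can a rough curve fitted to the samples leave $o(\sqrt{n\log n})$ free points?
- Our work measure charges each search for its whole cell. Can consecutive searches share enough computation to run in time well below $T$?

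## A Deferred Proofs

### A.1 Properties of Penalties

Write $\zeta(f)=\sum_{b\in B}f(b)-\sum_{a\in A}f(a)$. Let $\mathcal F(c)$ be the set of 1-Lipschitz functions $f$ on $\mathbb R^d$ with $0\le f\le c$. We first record a form of Kantorovich duality:
$$V(c)=\max_{f\in\mathcal F(c)}\zeta(f). \tag{10}$$
For $f\in\mathcal F(c)$ and a matching $M$ that leaves $S\subseteq B$ unmatched,
$$\zeta(f)\le\sum_{(a,b)\in M}(f(b)-f(a))+\sum_{b\in S}f(b)\le w(M)+\sum_{b\in S}c(b).$$
Conversely, linear programming duality for bipartite matching gives weights with $y(a)\ge0$, $y(b)\le c(b)$, $y(b)-y(a)\le\|a-b\|$ and $\sum_By-\sum_Ay=V(c)$. The function
$$f(x)=c(x)\wedge\min_{a\in A}\big(y(a)+\|x-a\|\big)$$
belongs to $\mathcal F(c)$ and satisfies $f(b)\ge y(b)$ and $f(a)\le y(a)$. This proves (10).

**Proof of Lemma 2.1.** Let $f$ and $f'$ attain (10) for $c$ and $m$. Then $f\vee f'\in\mathcal F(c\vee m)$ and $f\wedge f'\in\mathcal F(c\wedge m)$, and their sum is $f+f'$. This proves the first inequality. The version for sets follows from $\mathrm d_{C\cap C'}=\mathrm d_C\wedge\mathrm d_{C'}$ and $\mathrm d_{C\cup C'}\ge\mathrm d_C\vee\mathrm d_{C'}$.

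Rearranging the first inequality gives
$$V(m)-V(m\wedge c)\le V(m\vee c)-V(c),\qquad V(m\vee c)-V(m)\ge V(c)-V(m\wedge c).$$
Applying (3) to the right-hand sides yields (5) and (6). $\square$

**Proof of Lemma 2.2.** Name the two instances so that their functionals are $\zeta$ and $\zeta'(f)=\zeta(f)+f(x)$, with values $V$ and $V'$. By (10), $V(c)\le V'(c)\le V(c)+c(x)$.

Let $f$ attain $V'(c)$ and let $f'$ attain $V(c')$. Then
$$V'(c')+V(c)\ge\zeta'(f\vee f')+\zeta(f\wedge f')\ge\zeta'(f)+\zeta(f')=V'(c)+V(c').$$
Now let $f$ attain $V(c)$ and let $f'$ attain $V'(c')$. The functions $g=f\vee(f'-\varepsilon)\in\mathcal F(c)$ and $g'=(f+\varepsilon)\wedge f'\in\mathcal F(c')$ have sum $f+f'$. Hence
$$V'(c)+V(c')\ge\zeta(f)+\zeta(f')+g(x)\ge V(c)+V'(c')-\varepsilon.$$
Together these give $0\le[V'(c')-V'(c)]-[V(c')-V(c)]\le\varepsilon$. $\square$

### A.2 Properties of Random Samples

**Proof of Lemma 2.3.** (i) Condition on which sample points fall in $\{c>0\}$, say $m_A$ from $A$ and $m_B$ from $B$. Match the first $m=\min\{m_A,m_B\}$ of each optimally, and leave all other points unmatched. The conditional expected cost is $O(r(m))+|m_A-m_B|$. The claim follows from $r(m)\le\sqrt{m/n}\,r(n)$, $\mathbb E[m]\le\alpha n$ and $\mathbb E|m_A-m_B|\le\sqrt{2\alpha n}$.

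(ii) By the Arzelà–Ascoli theorem, $\mathcal F(\sqrt d)$ splits into classes $\mathcal F_1,\dots,\mathcal F_N$ within which any two functions differ by at most $\delta$ on the cube. Here $N$ depends only on $\delta$ and $d$. Put $X_j=\sup_{f\in\mathcal F_j}\zeta(f)$, so that $w^*=\max_jX_j$.

Moving one point changes $X_j$ by at most $\sqrt d$, so the Efron–Stein inequality gives $\operatorname{Var}(X_j)\le dn$. Hence
$$\mathbb E[w^*]\le\max_j\mathbb E[X_j]+N\sqrt{dn}.$$
Exchanging $A$ and $B$ shows that $\zeta$ and $-\zeta$ have the same law. Also, $\zeta$ vanishes on constants. Therefore
$$\mathbb E[X_j]=\mathbb E\sup_{f,f'\in\mathcal F_j}\zeta\Big(\frac{f-f'+\delta}2\Big).$$
The function inside is 1-Lipschitz and takes values in $[0,\delta]$ on the cube. Clipping it to this range elsewhere puts it in $\mathcal F(\delta)$. By (10), $\mathbb E[X_j]\le\mathbb E[w^*_\delta]$.

(iii) Only the lower bound needs proof. Write $\mu$ as a mixture in which the uniform distribution on some small cube has weight $\sigma>0$. Let $J$ be the set of indices $i$ for which both $a_i$ and $b_i$ come from that component. With probability $1-o(1)$, $|J|\ge\sigma^2n/2$.

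Let $f\in\mathcal F(\sqrt d)$ attain (10) for the points indexed by $J$. Given $J$ and those points, each other pair $(a_i,b_i)$ is exchangeable, so $f(b_i)-f(a_i)$ has mean zero. Thus $\mathbb E[\zeta(f)]$ is the expected optimal cost of the uniform subsample, which is $\Omega(r(n))$. Since $w^*\ge\zeta(f)$, the claim follows. $\square$

**Proof of Lemma 4.1.** For uniform samples, congruent open subsets of the unit square have the same expected value of $V$.

(i) Let $v_\ell$ be this value for a square of small fixed side $\ell$, and let $\Gamma$ be a uniformly shifted grid of side $\ell$. Theorem 1.2(i) gives $\mathbb E[F_\Gamma]\le4\gamma_n/\ell$. Applying (4) with $\delta=\ell^2$, and then (8),
$$\mathbb E[V(c_\Gamma)]\ge(1-4\ell-o(1))\gamma_n.$$
The grid cells that are not contained in the unit square cover area at most $4\ell$ of it. By Lemma 2.3(i), they contribute $O(\sqrt\ell\,\gamma_n)$. There are at most $\ell^{-2}$ other cells, so
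$$v_\ell\ge\ell^2\big(1-O(\sqrt\ell)-o(1)\big)\gamma_n.$$
A rectangle $Q\subseteq[0,1]^2$ contains at least $(\operatorname{area}(Q)-3\ell)/\ell^2$ disjoint open squares of side $\ell$, and $V(Q)$ is at least the sum of their values. Since $\ell$ can be taken arbitrarily small, (i) follows.

(ii) Condition on which points fall in $Q$, say $m_A$ from $A$ and $m_B$ from $B$. Keep only the first $m=\min\{m_A,m_B\}$ of each. By Lemma 2.2, this changes $V(Q)$ by at most $\sqrt\alpha\,|m_A-m_B|$, whose mean is at most $\alpha\sqrt{2n}$.

What remains is a uniform instance with $m$ pairs, scaled by $\sqrt\alpha$. With probability $1-o(1)$, we have $m\ge\alpha n/2\ge n^{1/4}/2$. In that case, part (i) applied to the whole square bounds the conditional expected value below by $\frac12\sqrt\alpha\,\gamma_m=\Omega(\alpha\sqrt{n\ln n})$. This dominates the error $\alpha\sqrt{2n}$. $\square$

### A.3 Properties of Windows

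We prove Lemma 4.2. Put $W=U(-s,\varepsilon)$, $W_0=U(-s,0)$ and
$$Z=\frac{V(W)-V(W_0)}\varepsilon.$$

**Mean.** For $0\le j\le s/\varepsilon+1$, let $U_j=U(-s,-s+j\varepsilon)$ and $G(j)=\mathbb E[V(U_j)]$. For $1\le j\le s/\varepsilon$, apply Lemma 2.1 to $U_j$ and its translate by $\varepsilon$ along the $x$-axis. Their union lies in $U_{j+1}$, and their intersection is a translate of $U_{j-1}$. All of these sets lie in the unit square, so
$$G(j+1)+G(j-1)\ge2G(j).$$
As $G(0)=0$, convexity gives $G(j+1)-G(j)\ge G(j)/j$. Taking $j=s/\varepsilon$ yields $\mathbb E[Z]\ge\mathbb E[V(W_0)]/s$.

**Concentration.** Reveal the sample points $X_1,\dots,X_{2n}$ one at a time. Let $D_i$ be $Z$ minus its value with $X_i$ deleted. We have $\mathrm d_{W_0}\le\mathrm d_W\le\mathrm d_{W_0}+\varepsilon$, so Lemma 2.2 gives $|D_i|\le1$. Moreover, $D_i=0$ unless $X_i\in W$.

Since $Z-D_i$ does not depend on $X_i$, the $i$th martingale difference of $Z$ equals
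$$\mathbb E[D_i\mid X_1,\dots,X_i]-\mathbb E[D_i\mid X_1,\dots,X_{i-1}].$$
Its absolute value is at most $2$. Its conditional variance is at most $\operatorname{area}(W)\le\sqrt2(s+\varepsilon)\le3s$.

For a martingale with differences bounded by $K$ and total conditional variance at most $v$, Freedman's inequality [7] bounds each tail at distance $t$ by $\exp(-t^2/(2v+2Kt/3))$. Hence
$$\Pr\big[Z<\mathbb E[Z]-t\big]\le\exp\Big(-\frac{t^2}{12ns+2t}\Big).$$
The strip $Y=W\setminus U(-s,-\varepsilon)$ has area at most $3\varepsilon$. By a Chernoff bound, $|B\cap Y|\le9\sqrt n$ except with probability $e^{-\sqrt n}$. Neither event refers to $C$.

**Free points.** Suppose the window $\theta$-fits $C$. Let $S$ consist of $B\setminus C$ and the free points of any $C$-MCM. Since $W\cap C\subseteq W_0$, inequality (5) gives
$$\varepsilon Z\le V(W)-V(W\cap C)\le\sum_{b\in S}\big(\mathrm d_W(b)-\mathrm d_C(b)\big)^+.$$
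Since $U(-s,-\theta\varepsilon)\subseteq C$, every point outside $C$ is within $(1+\theta)\varepsilon$ of the complement of $W$. So each summand is at most $(1+\theta)\varepsilon$. A summand vanishes unless $b\in W$, and $W\setminus C\subseteq Y$. Therefore
$$Z\le(1+\theta)\big(F(C)+|B\cap Y|\big).$$
Combining this with the bounds on $Z$ and $|B\cap Y|$ proves Lemma 4.2. $\square$
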